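\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dR}{\dot{\mathbb{R}}^{n+1}}
\newcommand{\Uc}{\mathbb{U}_{\rm comp}}
\newcommand{\lot}{\mathrm{lot}}
\DeclareMathOperator{\Div}{div}
\title{Differentiability results for optimal control of two-phase Navier-Stokes equations with surface tension: large data and $L_p$-controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

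\begin{abstract}
We study the control-to-state map of the two-phase Navier-Stokes equations with surface tension in $\R^{n+1}$, for graph interfaces and solutions in the $L_p$-maximal regularity class, $p>n+3$. Its differentiability was known for small data and body forces with one spatial derivative in $L_p$. We remove both restrictions. For forces that are merely in $L_p$, the compatible data for which a solution exists on a given time interval form a relatively open set. On all of this set the solution is unique and continuous in the data, and velocity and interface are continuously Fr\'echet differentiable with respect to the control in norms with one derivative less. An example shows that differentiability can fail in the maximal regularity norm. In that norm the map is $C^m$ for forces with $m$ vertical derivatives in $L_p$, and real analytic for forces prescribed in flattened coordinates. The proofs rest on maximal regularity for the linearization at an arbitrary state and on a negative norm estimate obtained by duality. As an application we derive necessary optimality conditions for controls with pointwise bounds.
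\end{abstract}

{\bf Keywords.~} two-phase flow, surface tension, sharp interface, maximal regularity, large data, differentiability, optimal control

\section{Introduction}
Let two immiscible viscous incompressible fluids fill $\R^{n+1}$, $n\ge1$. At time $t$ they occupy the regions $\Omega_1(t)$ below and $\Omega_2(t)$ above the interface
\[
\Gamma(t)=\{(x,y)\in\R^n\times\R:\ y=h(t,x)\}.
\]
In $\Omega_i(t)$ the density $\rho$ and the viscosity $\mu$ take constant values $\rho_i,\mu_i>0$. We write $\nu$ for the upward unit normal of $\Gamma(t)$, $V$ for its normal velocity, $\kappa=-\Div_\Gamma\nu$ for its curvature, and $[g]$ for the upper minus the lower trace of $g$. The velocity $u$ and the pressure $P$ are driven by a body force $c$, the control, according to
\begin{equation}\label{P}
\begin{aligned}
\rho(\partial_tu+u\cdot\nabla u)-\mu\Delta u+\nabla P=c,\quad \Div u&=0&&\text{in }\R^{n+1}\setminus\Gamma(t),\\
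-[S\nu]=\sigma\kappa\nu,\quad [u]=0,\quad V&=u\cdot\nu&&\text{on }\Gamma(t),\\
u(0)=u_0,\quad h(0)&=h_0,
\end{aligned}
\end{equation}
where $S=-PI+\mu(\nabla u+\nabla u^\top)$ and $\sigma>0$. We ask how smoothly the solution depends on $c$ and on the initial values.

Local solutions of two-phase problems were first constructed in Lagrangian coordinates, see e.g.\ \cite{Den}. Pr\"uss and Simonett solved \eqref{P} with $c=0$ in an $L_p$-maximal regularity class, $p>n+3$, for small data on a given time interval \cite{PS1} and for interfaces of small slope on a short one \cite{PS2}. K\"ohne, Pr\"uss and Wilke \cite{KPW} treated general closed interfaces in bounded domains without external forces. For the linear problem without surface tension in general domains see \cite{MS}. Forces are included in the one-phase result \cite{CS}, where uniqueness is proved under a Lipschitz condition on the force. Weak-strong uniqueness for two fluids is shown by an energy method in \cite{FH}.

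Optimal control of two-phase flow has mostly been analyzed for time-discrete phase field models \cite{GHK,HW} or regularized models \cite{BKP}. Adjoint Volume-of-Fluid computations can be found in \cite{KKSHR}. The closest work to ours, and the only differentiability result for \eqref{P} that we know of, is due to Diehl, Haubner, M.~Ulbrich and S.~Ulbrich \cite{DHUU}. They flatten the interface and show that the transformed state is $C^\infty$ with respect to the initial velocity and the transformed force \cite[Thm.~8]{DHUU}, and $C^1$ with respect to $(u_0,c)$ for $c\in L_p(0,t_0;H^1_p)$ \cite[Thm.~13]{DHUU}. In both results $u_0$, $h_0$ and the force must be small, and $h_0$ is not varied. Thus only flows near the flat rest state are covered, and forces with spatial jumps, such as bang-bang controls, are excluded.

Our main result, Theorem \ref{thm:main}, works in the same solution class, has no smallness condition, and admits all $c\in L_p((0,t_0)\times\R^{n+1})$. No larger control space is possible for this class. The compatible data for which the solution exists up to time $t_0$ form a relatively open set, and on the whole set velocity and interface are $C^1$ functions of the control in spaces with one derivative less. Proposition \ref{prop:sharp} shows that this is false in the maximal regularity norm. In that norm, which also controls the pressure, we obtain $C^m$-dependence if $c$ has $m\ge1$ derivatives with respect to $y$ in $L_p$. The initial interface may be varied as well. For forces given in flattened coordinates the dependence is real analytic, see Theorem \ref{thm:trans}. We do not claim that solutions with given large data exist up to a prescribed time.

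The flattened force is $c(t,x,y+h(t,x))$. For $c\in L_p$ it is in general not a Lipschitz function of $h$ with values in $L_p$, so that the contraction argument of \cite{DHUU} does not even give uniqueness. It is, however, differentiable with values in $L_p(0,t_0;H_p^{-1})$. The main step is therefore an estimate for the linearized free boundary problem with forces in this space. We obtain it by transposition and interpolation in the spirit of \cite{LM}. The point is that all terms caused by the variation of the interface can be absorbed at this low regularity, including those that contain a pressure. Transposition requires maximal regularity for the exponents $p$ and $p/(p-1)$ at interfaces of any slope. We derive it from the flat case \cite{PS1,PS2} by localization, as is done in \cite{KPW} for bounded domains and large exponents, but handle the pressure by a compactness argument.

Section \ref{sec:2} introduces the transformed problem and the results that we quote. In section \ref{sec:3} we first study the linearization, in strong norms in \ref{sec:31} and in weak norms in \ref{sec:32}. The nonlinear problem is treated in \ref{sec:33} for transformed controls and in \ref{sec:34} for physical controls. Section \ref{sec:4} contains the application to optimization problems.

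\section{Transformation to a fixed interface}\label{sec:2}
Throughout, $p>n+3$, $p'=p/(p-1)$, $q\in\{p,p'\}$ with dual exponent $q'$, and $J=(0,t_0)$ with arbitrary $t_0>0$. As in \cite{DHUU,PS1} we use the shift
\[
(\Sigma_hg)(t,x,y)=g(t,x,y+h(t,x))
\]
and set $\hat u=\Sigma_hu$, $\pi=\Sigma_hP$. These functions are defined on $\dR=\R^{n+1}_+\cup\R^{n+1}_-$, where $\R^{n+1}_\pm=\{\pm y>0\}$. The coefficients $\hat\rho=\Sigma_h\rho$ and $\hat\mu=\Sigma_h\mu$ are constant on each half space. From now on $[\,\cdot\,]$ is the jump and $\gamma$ the trace at $y=0$, and $\varphi_v$ denotes the first $n$ components of a vector field $\varphi$. For $a=a(t,x)\in\R^n$ let
\begin{gather*}
N_a=(-a,1),\qquad \nabla^a=\nabla-(a,0)\partial_y,\qquad \Div^a\varphi=\Div(\varphi_v,\varphi\cdot N_a),\\
D^a\varphi=\nabla^a\varphi+(\nabla^a\varphi)^\top,\qquad S^a(\varphi,\pi)=-\pi I+\hat\mu D^a\varphi,\\
A(a)=(1+|a|^2)^{-1/2}(I+aa^\top)^{-1}.
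\end{gather*}
The matrix $A(a)$ is the Jacobian of $a/\sqrt{1+|a|^2}$, so the curvature is $\kappa(h)=A(\nabla h):\nabla^2h$. For $z=(\hat u,\pi,h)$ and $a=\nabla h$ define $\G=(\G_1,\dots,\G_4)$ by
\begin{align*}
\G_1(z)&=\hat\rho(\partial_t+\hat u\cdot\nabla^a-\partial_th\,\partial_y)\hat u-\Div^aS^a(\hat u,\pi),&\G_2(z)&=\Div^a\hat u,\\
\G_3(z)&=-[S^a(\hat u,\pi)]N_a-\sigma\kappa(h)N_a,&\G_4(z)&=\partial_th-\gamma\hat u\cdot N_a.
\end{align*}
The condition $[\hat u]=0$ will be part of the solution space. Then \eqref{P} becomes
\begin{equation}\label{T}
\G(z)=(\hat c,0,0,0),\qquad (\hat u,h)(0)=d:=(\hat u_0,h_0),
\end{equation}
with $\hat u_0=\Sigma_{h_0}u_0$ and $\hat c=\Sigma_hc$. We speak of the \emph{transformed problem} if $\hat c$ is given, and of the \emph{original problem} if $c$ is given.

We use the spaces of \cite{PS1} and do not indicate the number of components. As usual, $H^s_q$ and $W^s_q$ are the Bessel potential and Slobodeckij spaces, $\dot H^1_q$ is the homogeneous Sobolev space, and $\dot H_q^{-1}$ is the dual of $\dot H^1_{q'}(\R^{n+1})/\R$. With $X_q=\{u\in H^2_q(\dR):[u]=0\}$ let
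\begin{align*}
\F_1^q&=L_q(J\times\R^{n+1}),\qquad \F_2^q=H^1_q(J;\dot H_q^{-1})\cap L_q(J;H^1_q(\dR)),\\
\F_3^q&=W_q^{1/2-1/(2q)}(J;L_q(\R^n))\cap L_q(J;W_q^{1-1/q}(\R^n)),\\
\tilde\F_4^q&=L_q(J;W_q^{2-1/q}(\R^n)),\qquad \F_4^q=\tilde\F_4^q\cap W_q^{1-1/(2q)}(J;L_q(\R^n)),\\
\E_u^q&=H^1_q(J;L_q(\R^{n+1}))\cap L_q(J;X_q),\\
\E_\pi^q&=\{\pi\in L_q(J;\dot H^1_q(\dR)):[\pi]\in\F_3^q\},\\
\tilde\E_h^q&=H^1_q(J;W_q^{2-1/q}(\R^n))\cap L_q(J;W_q^{3-1/q}(\R^n)),\\
\E_h^q&=\tilde\E_h^q\cap W_q^{2-1/(2q)}(J;L_q(\R^n)).
\end{align*}
Pressures that differ by a function of $t$ are identified. We set $\E^q=\E_u^q\times\E_\pi^q\times\E_h^q$ and $\F^q=\F_1^q\times\dots\times\F_4^q$. In $\tilde\E^q$ and $\tilde\F^q$ the last factor carries a tilde. The index $q$ is omitted if $q=p$, and a solution always means a solution in $\E$.

For $(u,\pi,k)\in\tilde\E^q$ the functions $\gamma u$ and $\nabla k$ lie in $\F_4^q$, while $\nabla^2k$ and the one-sided traces of $\nabla u$ lie in $\F_3^q$. Moreover, $\F_4$ is a multiplication algebra and
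\begin{equation}\label{emb}
\begin{gathered}
\E_u\hookrightarrow C(\bar J;W_p^{2-2/p}(\dR)),\qquad \F_4\hookrightarrow C(\bar J;W_p^{2-3/p}(\R^n)),\\
\E_h\hookrightarrow C^1(\bar J;W_p^{2-3/p}(\R^n))\cap C(\bar J;W_p^{3-2/p}(\R^n)).
\end{gathered}
\end{equation}
In particular, for $z\in\E$ the functions $\hat u$, $\nabla\hat u$ are bounded, $\nabla h\in BC^1(\bar J\times\R^n)$, and $h$, $\nabla h$, $\gamma\hat u$ tend to $0$ as $|x|\to\infty$, uniformly in $t$.

The initial values are taken from
\[
\U=\{(\hat u_0,h_0)\in W_p^{2-2/p}(\dR)\times W_p^{3-2/p}(\R^n):[\hat u_0]=0\}.
\]
The set $\Uc\subset\U$ consists of those that satisfy the compatibility conditions of \cite{DHUU,PS1}: with $a=\nabla h_0$,
\[
\Div^a\hat u_0=0,\qquad [\hat\mu D^a\hat u_0]N_a\ \text{ is parallel to }N_a.
\]

A left subscript $0$ means that all existing traces at $t=0$ vanish. For $(u,\pi,k)\in{}_0\E$ these are the traces of $u,[\pi],k,\partial_tk$, and for $(f,f_d,g,g_h)\in{}_0\F$ those of $f_d,g,g_h$. For $q=p'<3/2$ only $u$, $k$ and $f_d$ have traces. Elements of these subspaces are extended by zero to $t<0$, and the delays $z\mapsto z(\cdot-\varepsilon)$ act strongly continuously on them. For $\tau\le t_0$ we denote by $\|\cdot\|_\tau$ the norm computed on $(-\infty,\tau)$. With this convention the constants in embedding, trace and interpolation inequalities, and the norms of extensions by higher order reflection at $t=\tau$, do not depend on $\tau$. A map is \emph{causal} if, for every $\tau$, its value on $(0,\tau)$ depends only on its argument on $(0,\tau)$.

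The principal part of the linearization of $\G$ has the form
\[
L_{a,b}(u,\pi,k)=\begin{pmatrix}\hat\rho\partial_tu-\Div^aS^a(u,\pi)\\ \Div^au\\ -[S^a(u,\pi)]N_a-\sigma(A(a):\nabla^2k)N_a\\ \partial_tk+b\cdot\nabla k-\gamma u\cdot N_a\end{pmatrix}.
\]
We rely on the following results of Pr\"uss and Simonett.

\begin{theorem}\label{thm:PS}
\begin{itemize}
\item[a)] For constant $b\in\R^n$ the map $L_{0,b}:{}_0\E^q\to{}_0\F^q$ is an isomorphism.
\item[b)] The map $\G:\E\to\F$ is real analytic, and $D\G(z)$ maps ${}_0\E$ into ${}_0\F$ for all $z\in\E$.
\end{itemize}
\end{theorem}
\begin{proof}
Part a) is contained in \cite[Thm.~3.1]{PS2}, which for constant $b$ holds for all exponents in $(1,\infty)\setminus\{3/2,3\}$. Part b) is \cite[Prop.~6.2]{PS1}. Our first component differs from the one used there by $\hat\mu\nabla^a$ applied to the second component. This affects neither statement.
\end{proof}

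\section{Well-posedness and differentiability for large data}\label{sec:3}
\subsection{Maximal regularity for the linearized problem}\label{sec:31}
We begin with product estimates on the interface. Let $\|g\|_*$ be the norm of $L_\infty(J\times\R^n)$ if $q=p$, and that of $L_{p'}(J;H^1_{p'}(\R^n))$ if $q=p'$.

\begin{lemma}\label{lem:prod}
We have
\begin{align}
\|mg\|_{W_{p'}^{1/p}(\R^n)}&\le C\|m\|_{W_p^{1-3/p}(\R^n)}\|g\|_{W_{p'}^{1/p}(\R^n)},\label{M}\\
\|mg\|_{\F_3^q}&\le C\|m\|_\infty\|g\|_{\F_3^q}+C\|m\|_{W^1_\infty(J\times\R^n)}\|g\|_{L_q},\label{M3}\\
\|mg\|_{\tilde\F_4^q}&\le C\|m\|_\infty\|g\|_{\tilde\F_4^q}+C\|m\|_{\F_4}\|g\|_*.\label{M4}
\end{align}
\end{lemma}
\begin{proof}
Let $\delta_\xi g=g(\cdot+\xi)-g$ and $1/r=1/p'-1/(np)$. Then
\[
\|\delta_\xi(mg)\|_{L_{p'}}\le\|m\|_\infty\|\delta_\xi g\|_{L_{p'}}+\|\delta_\xi m\|_{L_{np}}\|g\|_{L_r}.
\]
Sobolev's embeddings give $W_{p'}^{1/p}\hookrightarrow L_r$, $W_p^{1-3/p}\hookrightarrow L_\infty$ and $\|\delta_\xi m\|_{L_{np}}\le C|\xi|^{1/p+\alpha}\|m\|_{W_p^{1-3/p}}$ with $\alpha=1-(n+3)/p>0$. Inserting this into the Slobodeckij seminorm, taken over $|\xi|\le1$, proves \eqref{M}. The same splitting in $t$ and in $x$, with the Lipschitz bound for $m$, proves \eqref{M3}.

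For $q=p$, \eqref{M4} follows from Moser's inequality $\|mg\|_{W_p^s}\le C(\|m\|_\infty\|g\|_{W_p^s}+\|m\|_{W_p^s}\|g\|_\infty)$. For $q=p'$ we have $2-1/q=1+1/p$. We estimate $m\nabla g$ as in \eqref{M3}, and $g\nabla m$ by \eqref{M} and \eqref{emb}.
\end{proof}

The next lemma will control the pressure and the time derivative of the velocity in the commutators with cut-off functions.

\begin{lemma}\label{lem:press}
Let $h\in W_p^{3-2/p}(\R^n)$, $a=\nabla h$, and let $B\subset\R^{n+1}$ be a ball centered at $0$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{multline*}
\|\pi\|_{L_q(B)}+\|g\|_{H^1_{q'}(B)^*}\le\varepsilon\bigl(\|g\|_{L_q}+\|\nabla\pi\|_{L_q}\bigr)\\
+C_\varepsilon\bigl(\|\hat\rho g+\nabla^a\pi\|_{H_q^{-1}(\dR)}+\|\Div^ag\|_{\dot H_q^{-1}}+\|[\pi]\|_{L_q}\bigr)
\end{multline*}
for all vector fields $g\in L_q(\R^{n+1})$ and all $\pi\in\dot H^1_q(\dR)$ with $[\pi]\in L_q(\R^n)$ and $\int_B\pi=0$.
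\end{lemma}
\begin{proof}
Otherwise there is a sequence for which the left hand side equals $1$, the first bracket is bounded and the second tends to $0$. A subsequence converges weakly and, by Rellich's theorem, strongly in the norms on the left. Its limit $(g,\pi)\ne0$ satisfies $[\pi]=0$, $\int_B\pi=0$, $\hat\rho g=-\nabla^a\pi$ and $\Div^ag=0$. Hence $P=\Sigma_{-h}\pi$ solves
\begin{equation}\label{trans}
\Div(\rho^{-1}\nabla P)=0\quad\text{in }\R^{n+1},\qquad\nabla P\in L_q(\R^{n+1}).
\end{equation}
We reach a contradiction by showing that $P$ is constant.

For a flat interface the equation $\Div(\rho^{-1}\nabla\psi)=\Div F$ with $F\in L_s$, $1<s<\infty$, has a unique solution $\psi\in\dot H^1_s(\R^{n+1})/\R$, and the solution operators for different $s$ are consistent. Indeed, with $\psi_\pm=\psi(x,\pm y)$ the equation splits into a Dirichlet problem for $\psi_+-\psi_-$ and a Neumann problem for $\psi_+/\rho_2+\psi_-/\rho_1$ for the Laplacian in $\R^{n+1}_+$. By rotation, flattening and a Neumann series the same holds, for $s\in[p',p]$, for each graph whose gradient is uniformly close enough to a constant.

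Since $h$ is $C^1$ and $h,\nabla h$ vanish at infinity, there is a finite smooth partition of unity $(\phi_j)$ on $\R^{n+1}$, with $\nabla\phi_j$ compactly supported, such that on $\operatorname{supp}\phi_j$ the density $\rho$ coincides with the density belonging to such a graph. We have
\[
\Div(\rho^{-1}\nabla(\phi_jP))=\Div(\rho^{-1}P\nabla\phi_j)+\rho^{-1}\nabla P\cdot\nabla\phi_j.
\]
The last term has compact support, and its integral vanishes by \eqref{trans}. Suppose that $\nabla P\in L_s$ for some $s\in[p',p]$. By Bogovskii's and Sobolev's theorems the right hand side equals $\Div F$, where $F$ has compact support and lies in $L_r$ for all $r\in[p',p]$ with $1/r\ge1/s-1/(n+1)$. Thus $\nabla P\in L_r(\R^{n+1})$ for these $r$. Starting from $s=q$, finitely many steps give $\nabla P\in L_2(\R^{n+1})$. Testing \eqref{trans} with $P$ now yields $\nabla P=0$.
\end{proof}

\begin{theorem}\label{thm:lin}
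The following maps are isomorphisms with causal inverses:
\begin{itemize}
\item[a)] $L_{\nabla h,b}:{}_0\tilde\E^q\to{}_0\tilde\F^q$ for all $h\in\E_h$, $b\in\F_4$ and $q\in\{p,p'\}$,
\item[b)] $D\G(\bar z):{}_0\E\to{}_0\F$ for all $\bar z\in\E$.
\end{itemize}
The inverses depend continuously on $(h,b)$ and $\bar z$, respectively.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:prod} and Theorem \ref{thm:PS}, the operators are bounded and depend continuously on the coefficients. Causality of the inverses follows from injectivity on all shorter intervals. So we only have to prove invertibility.

For $z=(u,\pi,k)$ let $|z|_\tau$ be the sum of the space-time $L_q$-norms of $u$, $[\pi]$ and $k$ up to time $\tau$. We write $\lot$ for any quantity that, for every $\varepsilon>0$, is bounded by $\varepsilon\|z\|_\tau+C_\varepsilon|z|_\tau$. By interpolation, this applies to the norms of
\begin{itemize}
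\item $u$ in $L_q(H^1_q)$ and $k$ in $\tilde\F_4^q$,
\item $\nabla^2k$, $[\pi]$ and the traces of $\nabla u$ in $L_q$,
\item $\gamma u$, $k$ and $\nabla k$ in $\F_3^q$ and in $\|\cdot\|_*$.
\end{itemize}
If $z$ vanishes for $t<\tau-2T$, then $|z|_\tau\le CT^{1/2-1/(2q)}\|z\|_\tau$. Hence $\lot=o(1)\|z\|_\tau$ as $T\to0$, uniformly for such $z$.

\emph{Step 1: constant coefficients.} Let $a,b$ be constant, and first $a=0$. Given $g_h\in\tilde\F_4^q$, the equation $\partial_tk_1+(1-\Delta)^{1/2}k_1=g_h$ has a solution $k_1\in{}_0\tilde\E_h^q$ by maximal regularity. Subtracting $(0,0,k_1)$ leaves data in ${}_0\F^q$, because $(1-\Delta)^{1/2}k_1$ and $\nabla k_1$ lie in ${}_0\F_4^q$. Conversely, an element of the kernel in ${}_0\tilde\E^q$ lies in ${}_0\E^q$ by the fourth equation. So Theorem \ref{thm:PS} shows that $L_{0,b}:{}_0\tilde\E^q\to{}_0\tilde\F^q$ is an isomorphism.

For $a\ne0$ choose a rotation $O$ with $ON_a=|N_a|e_{n+1}$. The linear map $(x,y)\mapsto O(x,y+a\cdot x)$ preserves both half spaces and hence all our spaces. On $y=0$ it is given by a matrix $H$ with $H^\top H=I+aa^\top$. In the new variables and the unknowns $(Ou,\pi,k/|N_a|)$, the operator $L_{a,b}$ becomes $L_{0,Hb}$, up to constant invertible factors in its components. By continuity in $(a,b)$ and translation in time we obtain
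\[
\|z\|_\tau\le M\|L_{a,b}z\|_\tau\qquad(\tau\le t_0),
\]
with $M$ uniform for $(a,b)$ in bounded sets.

\emph{Step 2: almost constant coefficients.} Let $a_0,b_0$ be constant, and let $a-a_0\in\F_4\cap BC^1$ and $b-b_0\in\F_4$ have supremum norms at most $\delta\le1$. Then
\[
\|(L_{a,b}-L_{a_0,b_0})z\|_\tau\le C\delta\|z\|_\tau+\lot,
\]
where $C$ depends on the coefficients only through a bound for $|a_0|+|b_0|$. For the first component this is the product rule. The second component is $-\partial_y((a-a_0)\cdot u_v)$, and $\partial_y:L_q\to\dot H_q^{-1}$ is bounded. For the other two we use \eqref{M3} and \eqref{M4}. For small $\delta$ it follows that
\begin{equation}\label{almost}
\|z\|_\tau\le2M\|L_{a,b}z\|_\tau+\lot.
\end{equation}

\emph{Step 3: localization.} Now let $a=\nabla h$ and $L=L_{a,b}$ be as in a), and fix $\delta$ according to $\|a\|_\infty+\|b\|_\infty$. We claim that for every $t^*\in\bar J$ there are $T,C>0$ such that, with $\tau=\min(t^*+T,t_0)$,
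\begin{equation}\label{window}
\|z\|_\tau\le C\|Lz\|_\tau\qquad\text{if $z=0$ for $t<t^*-T$.}
\end{equation}
Let $\chi(x)\in[0,1]$ be a cut-off function that equals $1$ for $|x|\le R$, is supported in $|x|<2R$, and satisfies $|\nabla\chi|\le2/R$. For large $R$ the coefficients $a_\infty=\nabla((1-\chi)h)$ and $b_\infty=(1-\chi)b$ are bounded by $\delta$. Choose a finite smooth partition of unity $\phi_0,\phi_1,\dots$ on $\R^{n+1}$ with two properties. First, $\phi_0$ vanishes on $\{|x|\le2R,\ |y|\le\|h\|_\infty+1\}$. Second, for $j\ge1$ the support of $\phi_j$ is compact and so small that $(a,b)$ oscillates by at most $\delta$ in a neighborhood of $\{t^*\}\times\operatorname{supp}\phi_j$. Let the ball $B$, centered at $0$, contain these compact supports. Normalize $\int_B\pi(t)=0$ and set $\phi_jz=(\phi_ju,\phi_j\pi,(\gamma\phi_j)k)$. Poincar\'e's inequality gives $\|\phi_jz\|_\tau\le C\|z\|_\tau$.

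For $j\ge1$ and small $T$ we may cut off the variable part of the coefficients without changing $L(\phi_jz)$ for $t<\tau$. So \eqref{almost} applies to $\phi_jz$.

For $j=0$ we apply $\Sigma_{-\chi h}$ to the bulk components. By the choice of $\phi_0$ this moves no point of the support across $y=0$ and changes no trace. It turns $\nabla^a$ into $\nabla^{a_\infty}$ and $\partial_t$ into $\partial_t+\chi\partial_th\,\partial_y$. Hence it turns $L$ into $L_{a_\infty,b_\infty}$, up to $\lot$. By \eqref{emb}, all norms change only by bounded factors. For $\F_2^q$ this follows from $\partial_t\Sigma_\eta f_d=\Sigma_\eta\partial_tf_d+\partial_y(\partial_t\eta\,\Sigma_\eta f_d)$ with $\eta=-\chi h$. Thus \eqref{almost} applies again, and altogether
\begin{equation}\label{sum}
\|z\|_\tau\le C\sum\nolimits_j\|L(\phi_jz)\|_\tau+\lot.
\end{equation}

\emph{Step 4: commutators.} Write $Lz=(f,f_d,g,g_h)$. By the product rule and Lemma \ref{lem:prod}, the terms in which a derivative falls on $\phi_j$ are $\lot$, with two exceptions. One is $\pi\nabla^a\phi_j$ in the first component. The other occurs in the time derivative of the second component $\Div(\phi_jU)$, where $U=(u_v,u\cdot N_a)$. For $\psi\in\dot H^1_{q'}$, normalized by $\int_B\psi=0$, we have
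\[
-\int\phi_j\partial_tU\cdot\nabla\psi=(\partial_tf_d)(\phi_j\psi)+\int\psi\,\partial_tU\cdot\nabla\phi_j,
\]
and $\|\nabla(\phi_j\psi)\|_{L_{q'}}+\|\psi\|_{H^1_{q'}(B)}\le C\|\nabla\psi\|_{L_{q'}}$. Therefore \eqref{sum} gives
\begin{gather*}
\|z\|_\tau\le C\|Lz\|_\tau+C\|\beta\|_{L_q(0,\tau)}+\lot,\\
\beta(t):=\|\pi(t)\|_{L_q(B)}+\|\partial_tu(t)\|_{H^1_{q'}(B)^*}.
\end{gather*}
With $a^*=a(t^*)$ we have $|a-a^*|\le CT$ for $|t-t^*|\le T$, and
\begin{align*}
\hat\rho\partial_tu+\nabla^{a^*}\pi&=f+\Div^a(\hat\mu D^au)+(a-a^*,0)\partial_y\pi,\\
\Div^{a^*}\partial_tu&=\partial_tf_d+\partial_y\bigl(\partial_ta\cdot u_v+(a-a^*)\cdot\partial_tu_v\bigr).
\end{align*}
Lemma \ref{lem:press}, applied with $h(t^*)$ to $(\partial_tu(t),\pi(t))$, yields
\[
\|\beta\|_{L_q(0,\tau)}\le(C\varepsilon+C_\varepsilon T)\|z\|_\tau+C_\varepsilon(\|Lz\|_\tau+\lot).
\]
Choosing first $\varepsilon$ and then $T$ small proves \eqref{window}.

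\emph{Step 5: proof of a).} For arbitrary $z$, subtract an extension by reflection of $z|_{t<t^*-T}$ and apply \eqref{window}. This gives $\|z\|_\tau\le C(\|Lz\|_{t_0}+\|z\|_{t^*-T})$. Finitely many of the intervals $(t^*-T,t^*+T)$ cover $\bar J$, and $\|z\|_\tau=0$ for $\tau\le0$. Hence $\|z\|_{t_0}\le C\|Lz\|_{t_0}$. Such a bound holds for each member of the continuous family $L_{sa,sb}$, $s\in[0,1]$, and therefore uniformly in $s$. Step 1 and the method of continuity prove a).

\emph{Step 6: proof of b).} Let $\bar z=(\bar u,\bar\pi,\bar h)$, $a=\nabla\bar h$, $b=\gamma\bar u_v$ and $L=L_{a,b}$. For data in ${}_0\F$ the solution from a) satisfies $\partial_tk=g_h+\gamma u\cdot N_a-b\cdot\nabla k\in{}_0\F_4$. So $L:{}_0\E\to{}_0\F$ is an isomorphism. By causality and reflection, $\|z\|_\tau\le C\|Lz\|_\tau$ holds in these spaces uniformly in $\tau$.

Consider $K=D\G(\bar z)-L$. Its first component is a sum of products of $u,\nabla u$ with bounded functions and of $\partial_tk,\nabla k,\nabla^2k$ with functions in $\F_1$. The second is $-\partial_y(\nabla k\cdot\bar u_v)$. The third consists of products of $\nabla k$ with elements of $\F_3$, and the fourth is zero. Using \eqref{M3} we obtain, with all norms taken up to time $\tau$,
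\[
\|Kz\|_\tau\le C\bigl(\|u\|_{L_p(H^1_p)}+\|(\partial_tk,\nabla k,\partial_t\nabla k,\nabla^2k)\|_\infty\bigr).
\]
Since $p>n+3$, the norm of $\E_h$ controls a space-time H\"older norm of these four derivatives of $k$. So the right hand side is $\lot$ with respect to the norm of $\E$. Hence \eqref{window} holds for $L+sK$, $s\in[0,1]$, and we conclude as in Step 5.
\end{proof}

\subsection{Estimates for the linearized problem in weak norms}\label{sec:32}
Let $\mathcal Z$ be the set of all $\bar z=(\bar u,\bar\pi,\bar h)\in\E$ with $\G_i(\bar z)=0$ for $i=2,3,4$, that is, the set of solutions of \eqref{T} for arbitrary data. For $\bar z\in\mathcal Z$ and $f\in\F_1$ let $z=(u,\pi,k)\in{}_0\E$ be the solution of
\begin{equation}\label{lin}
D\G(\bar z)z=(f,0,0,0),\qquad\text{and put}\quad\T(\bar z)f=(u,k).
\end{equation}
In this subsection we abbreviate
\begin{gather*}
a=\nabla\bar h,\quad N=N_a,\quad A=A(a),\quad b=\gamma\bar u_v,\\
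D_t=\partial_t+b\cdot\nabla,\quad \M k=\Div(A\nabla k)=D\kappa(\bar h)k.
\end{gather*}
The second and fourth equations in \eqref{lin} read
\begin{equation}\label{lin24}
\Div^au=\nabla k\cdot\partial_y\bar u_v,\qquad D_tk=\gamma u\cdot N.
\end{equation}
We write $(\cdot\,,\cdot)$ and $\langle\cdot\,,\cdot\rangle$ for the integrals of scalar products over $J\times\dR$ and $J\times\R^n$. For $\psi\in\E_\pi^q$ and $\varphi\in\E_u^{q'}$ let
\begin{align*}
\Pi(\psi,\varphi)&=(\nabla^a\psi,\varphi)+\langle[\psi],N\cdot\gamma\varphi\rangle,\\
\Xi(\psi,\varphi)&=(\partial_y\psi,\nabla k\cdot\varphi_v)+\langle[\psi],\nabla k\cdot\gamma\varphi_v\rangle.
\end{align*}
Thus $-\Xi$ is the variation of the pressure term $\Pi$ when $\bar h$ varies in the direction $k$. Its Jacobian structure allows us to remove the derivative from $k$ without differentiating the pressure twice.

\begin{lemma}\label{lem:jac}
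Let $\psi\in\E_\pi^q$ and $\varphi,\tilde\varphi\in\E_u^{q'}$. Then
\begin{equation}\label{jac}
\Xi(\psi,\varphi)=(k,\nabla_x\psi\cdot\partial_y\varphi_v-\partial_y\psi\Div_x\varphi_v)-\langle k,[\psi]\Div_x\gamma\varphi_v\rangle.
\end{equation}
If $\Div^a\tilde\varphi=\nabla k\cdot\partial_y\varphi_v$, then $\Pi(\psi,\tilde\varphi)=\Xi(\psi,\varphi)$. In particular, $\Pi(\psi,\tilde\varphi)=0$ if $\Div^a\tilde\varphi=0$.
\end{lemma}
\begin{proof}
We argue for fixed $t$. All terms are continuous with respect to $\|\nabla\psi\|_{L_q}+\|[\psi]\|_{L_q}$. Now $\psi$ is the sum of an $H^1_q(\R^{n+1}_+)$-extension of its jump and an element of $\dot H^1_q(\R^{n+1})$, where test functions are dense modulo constants. So we may assume that $\psi$ is smooth on each closed half space and has bounded support. Then integration by parts gives
\[
\Pi(\psi,\tilde\varphi)=-(\psi,\Div^a\tilde\varphi),\qquad\Xi(\psi,\varphi)=-(\psi,\nabla k\cdot\partial_y\varphi_v),
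\]
which proves the second assertion. The last expression equals $(k,\nabla_x\psi\cdot\partial_y\varphi_v+\psi\,\partial_y\Div_x\varphi_v)$. One more integration by parts in $y$ yields \eqref{jac}.
\end{proof}

\begin{proposition}\label{prop:veryweak}
Let $\bar z\in\mathcal Z$, let $z$ solve \eqref{lin}, and set
\[
e(t)=\|u(t)\|_{L_p}+\|k(t)\|_{W_p^{1-1/p}}+\|\partial_tk(t)\|_{W_p^{-1/p}}.
\]
Then $\|e\|_{L_p(J)}\le C\|f\|_{L_p(J;X_{p'}^*)}$, where $C$ is locally uniform in $\bar z\in\mathcal Z$.
\end{proposition}
\begin{proof}
Fix $\tau\in(0,t_0]$ and let $e_\tau=\|e\|_{L_{p/2}(0,\tau)}$. The constants below do not depend on $\tau$ and are locally uniform in $\bar z$.

\emph{Step 1: preliminary bounds.} Since $k(0)=0$, the trace theorem bounds $k$ in $C([0,\tau];B^{1-3/p}_{p,p/2})$ by $Ce_\tau$. As $1-3/p>n/p$, this gives
\begin{equation}\label{ksup}
\sup\nolimits_{t\le\tau}\bigl(\|k(t)\|_{L_\infty}+\|k(t)\|_{L_p}\bigr)\le Ce_\tau.
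\end{equation}
Applying \eqref{M} for each $y$ and then H\"older's inequality in $y$, we get
\begin{equation}\label{slice}
\Bigl|\int_{\R^{n+1}_\pm}\zeta(x)\,m\,g\,d(x,y)\Bigr|\le C\|\zeta\|_{W_p^{-1/p}(\R^n)}\|m\|_{W_p^{1-2/p}(\R^{n+1}_\pm)}\|g\|_{H^1_{p'}(\R^{n+1}_\pm)}.
\end{equation}
For $g\in H^1_{p'}(\R^{n+1}_-)$, \eqref{lin24} and the divergence theorem give
\[
\int_{\R^n}D_tk\,\gamma g=\int_{\R^{n+1}_-}\bigl(u\cdot\nabla^ag+g\,\nabla k\cdot\partial_y\bar u_v\bigr).
\]
The traces $\gamma g$ fill $W_{p'}^{1/p}(\R^n)$, and $b(t)$ is bounded and Lipschitz. So \eqref{slice} and \eqref{emb} imply
\[
\|\partial_tk\|_{W_p^{-1/p}}+\|D_tk\|_{W_p^{-1/p}}\le C\bigl(\|u\|_{L_p}+\|k\|_{W_p^{1-1/p}}\bigr).
\]
The operator $\M$ is uniformly elliptic with Lipschitz coefficients. For large $\lambda$, therefore, $\lambda-\M:H_{p'}^{j+1}\to H_{p'}^{j-1}$ is an isomorphism for $j=0,1$, uniformly in $t$, see \cite{Kry}. By real interpolation and duality it is an isomorphism $W_p^{1-1/p}\to W_p^{-1-1/p}$. Hence
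\begin{equation}\label{ebound}
e(t)\le C\bigl(\|u(t)\|_{L_p}+\|\M k(t)\|_{W_p^{-1-1/p}}+\|k(t)\|_{L_p}\bigr).
\end{equation}

\emph{Step 2: a backward problem.} Let $\xi\in\F_1^{p'}$ and $\theta\in\tilde\F_4^{p'}=L_{p'}(J;W_{p'}^{1+1/p})$ have norm at most $1$ and vanish for $t>\tau$. Theorem \ref{thm:lin}\,a) with $q=p'$ and the coefficients $\bar h(t_0-\cdot)$, $-b(t_0-\cdot)$ provides, after reversing time, a solution $(\varphi,\psi,\ell)$ of
\begin{equation}\label{back}
\begin{aligned}
-\hat\rho\partial_t\varphi-\Div^aS^a(\varphi,\psi)&=\xi,&\Div^a\varphi&=0,\\
-[S^a(\varphi,\psi)]N-\sigma(A:\nabla^2\ell)N&=0,&\qquad-D_t\ell-\gamma\varphi\cdot N&=\theta.
\end{aligned}
\end{equation}
It is bounded by $C$ in $\tilde\E^{p'}$, vanishes for $t>\tau$, and satisfies $\varphi(\tau)=0$, $\ell(\tau)=0$. From $\|\varphi\|_{H^1_{p'}}^2\le C\|\varphi\|_{L_{p'}}\|\varphi\|_{X_{p'}}$ and $H^1_{p'}(J)\hookrightarrow L_\infty(J)$ we obtain
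\[
\|\varphi\|_{L_2(J;H^1_{p'})}+\|\nabla\ell\|_{L_\infty(J;W_{p'}^{1/p})}\le C.
\]
Since $p/2>2$, it follows that
\begin{equation}\label{pair}
\int_0^\tau e(t)\bigl(\|\varphi(t)\|_{H^1_{p'}}+\|\nabla\ell(t)\|_{W_{p'}^{1/p}}\bigr)\,dt\le Ce_\tau.
\end{equation}

\emph{Step 3: the duality identity.} Green's formula gives
\begin{multline*}
(\G_1(\bar z),\varphi)+\langle\G_3(\bar z),\gamma\varphi\rangle=\bigl(\hat\rho(\partial_t+\bar u\cdot\nabla^a-\partial_t\bar h\,\partial_y)\bar u,\varphi\bigr)\\
+(\hat\mu D^a\bar u,\nabla^a\varphi)+\Pi(\bar\pi,\varphi)-\sigma\langle\kappa(\bar h),N\cdot\gamma\varphi\rangle.
\end{multline*}
For fixed $\varphi$ this holds with any element of $\E$ in place of $\bar z$, so we may differentiate it in the direction $z$. Let $\mathbf k=(\nabla k,0)$ and $I_0=(\hat\rho\partial_tu,\varphi)+\frac12(\hat\mu D^au,D^a\varphi)$. As $\Pi(\pi,\varphi)=0$ by Lemma \ref{lem:jac}, the result is
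\[
(f,\varphi)=I_0-\sigma\langle\M k,N\cdot\gamma\varphi\rangle-\Xi(\bar\pi,\varphi)+R_1+R_2+R_3,
\]
where
\begin{align*}
R_1&=\bigl(\hat\rho(\bar u\cdot\nabla^a-\partial_t\bar h\,\partial_y)u+\hat\rho\,u\cdot\nabla^a\bar u,\varphi\bigr),\\
R_2&=-\bigl(\hat\rho(\partial_tk+\bar u_v\cdot\nabla k)\partial_y\bar u,\varphi\bigr)+\sigma\langle\kappa(\bar h),\nabla k\cdot\gamma\varphi_v\rangle,\\
R_3&=-(\hat\mu\,\mathbf k\otimes\partial_y\bar u,D^a\varphi)-(\hat\mu D^a\bar u,\mathbf k\otimes\partial_y\varphi).
\end{align*}
Next we test \eqref{back} with $u$. By \eqref{lin24} and Lemma \ref{lem:jac},
\[
(\xi,u)=I_0+\Xi(\psi,\bar u)-\sigma\langle A:\nabla^2\ell,D_tk\rangle.
\]
We subtract the two identities and insert $N\cdot\gamma\varphi=-D_t\ell-\theta$. This yields
\begin{equation}\label{dual}
(\xi,u)+\sigma\langle\theta,\M k\rangle=(f,\varphi)-(R_1+\dots+R_5)
\end{equation}
with
\[
R_4=-\Xi(\bar\pi,\varphi)-\Xi(\psi,\bar u),\qquad R_5=\sigma\langle A:\nabla^2\ell,D_tk\rangle+\sigma\langle\M k,D_t\ell\rangle.
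\]

\emph{Step 4: $|R_i|\le Ce_\tau$ for all $i$.} In $R_1$, $u$ is differentiated along the bounded field $(\bar u_v,\bar u\cdot N-\partial_t\bar h)$. Since $\bar z\in\mathcal Z$, this field is solenoidal and tangential to $y=0$. So the derivative can be moved to $\varphi$, and \eqref{pair} applies.

For the first term of $R_2$ we use \eqref{slice}, with $m$ a component of $\partial_y\bar u$ or of $\bar u_v\otimes\partial_y\bar u$. For the second we use \eqref{M} with $m=\kappa(\bar h)$. These multipliers are bounded uniformly in $t$ by \eqref{emb}, and \eqref{pair} applies again.

In $R_3$ we integrate by parts in $x$, which produces no interface terms. In $R_4$ we use \eqref{jac}. H\"older's inequality and \eqref{ksup} then give
\[
|R_3|+|R_4|\le C\sup\nolimits_{t\le\tau}\|k(t)\|_{L_\infty}\,\|\bar z\|_\E\,\|(\varphi,\psi,\ell)\|_{\tilde\E^{p'}}\le Ce_\tau.
\]

In $R_5$ the terms of highest order cancel. We write $A:\nabla^2\ell=\M\ell-\Div A\cdot\nabla\ell$, integrate by parts in $x$, and use $\nabla D_t=D_t\nabla+(\nabla b)\nabla$ with $(\nabla b)_{ij}=\partial_ib_j$. The function $A\nabla k\cdot\nabla\ell$ vanishes at $t=0$ and $t=\tau$. Hence the integral of $D_t(A\nabla k\cdot\nabla\ell)$ equals that of $-(\Div b)A\nabla k\cdot\nabla\ell$. We find
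\begin{gather*}
R_5=\sigma\langle\tilde A\nabla k,\nabla\ell\rangle-\sigma\langle\Div A\cdot\nabla\ell,D_tk\rangle,\\
\tilde A=D_tA+(\Div b)A-A\nabla b-(\nabla b)^\top A.
\end{gather*}
By \eqref{emb}, $\tilde A$ and $\Div A$ are bounded in $W_p^{1-3/p}(\R^n)$ uniformly in $t$. So \eqref{M} and \eqref{pair} give $|R_5|\le Ce_\tau$.

\emph{Step 5: conclusion.} Take the supremum over $\xi$ and $\theta$ in \eqref{dual} and use \eqref{ebound} and \eqref{ksup}. With $E(\tau)=\|e\|_{L_p(0,\tau)}$, and $E(\tau)=0$ for $\tau\le0$, we obtain
\[
E(\tau)\le C_0\|f\|_{L_p(J;X_{p'}^*)}+C_0e_\tau.
\]
For every $T>0$, H\"older's inequality gives $e_\tau\le t_0^{1/p}E(\tau-T)+T^{1/p}E(\tau)$. We choose $T$ with $C_0T^{1/p}=1/2$, absorb the last term and iterate finitely many times.
\end{proof}

We now interpolate between this estimate and maximal regularity. Let
\begin{align*}
\Y&=L_p(J;H_p^{-1}(\R^{n+1})),\\
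\W_u&=H_p^{1/2}(J;L_p(\R^{n+1}))\cap L_p(J;H^1_p(\R^{n+1})),\\
\W_h&=H^1_p(J;W_p^{1-1/p}(\R^n))\cap L_p(J;W_p^{2-1/p}(\R^n)),
\end{align*}
and $\W=\W_u\times\W_h$. By the trace theorem and Sobolev's embedding,
\begin{equation}\label{embW}
\begin{gathered}
\W_u\hookrightarrow C(\bar J;W_p^{1-2/p}(\R^{n+1}))\hookrightarrow C(\bar J;L_p\cap L_\infty),\\
\W_h\hookrightarrow C(\bar J;BUC^1(\R^n)).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:weak}
For every $\bar z\in\mathcal Z$ the operator $\T(\bar z)$ has a unique extension to a bounded causal operator $\Y\to\W$. The map $\T:\mathcal Z\to\mathcal L(\Y,\W)$ is continuous.
\end{theorem}
\begin{proof}
The space $L_p$ is dense in $X_{p'}^*$. By Theorem \ref{thm:lin} and Proposition \ref{prop:veryweak}, $\T(\bar z)$ is bounded as a map
\begin{align*}
L_p(J;L_p)&\to\E_u\times\tilde\E_h,\\
L_p(J;X_{p'}^*)&\to L_p(J;L_p)\times\bigl(H^1_p(J;W_p^{-1/p})\cap L_p(J;W_p^{1-1/p})\bigr).
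\end{align*}
We use complex interpolation with parameter $1/2$, see \cite{BL}. Restriction to the half spaces shows $[L_q,X_q]_{1/2}\hookrightarrow H^1_q(\dR)$. Since $X_q$ is dense in the interpolation space, its elements have no jump. Thus $[L_q,X_q]_{1/2}\hookrightarrow H^1_q(\R^{n+1})$. For $q=p'$ the duality theorem gives $H_p^{-1}\hookrightarrow[L_p,X_{p'}^*]_{1/2}$, so $\Y$ embeds into the interpolated domain. For $q=p$, together with the usual interpolation of Bessel potential and Slobodeckij spaces, we see that the interpolated range embeds into $\W$. Uniqueness and causality of the extension follow by density.

If $\bar z_j\to\bar z$ in $\mathcal Z$, then $\T(\bar z_j)-\T(\bar z)$ tends to $0$ in the first operator norm and stays bounded in the second. Hence it tends to $0$ in $\mathcal L(\Y,\W)$.
\end{proof}

\subsection{The transformed problem}\label{sec:33}
The following result extends \cite[Thm.~8]{DHUU} from a neighborhood of the rest state to all solutions.

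\begin{theorem}\label{thm:trans}
Let $p>n+3$ and $t_0>0$.
\begin{itemize}
\item[a)] For every $(d,\hat c)\in\Uc\times\F_1$, problem \eqref{T} has at most one solution in $\E$. It has a solution on $(0,t_1)$ for some $t_1\in(0,t_0]$.
\item[b)] Each point of $\Uc\times\F_1$ for which \eqref{T} has a solution on $J$ has an open neighborhood in $\U\times\F_1$ with a real analytic map $\hat{\mathcal S}$ into $\E$, such that $\hat{\mathcal S}(d,\hat c)$ solves \eqref{T} whenever $d\in\Uc$. For these $d$, $D_{\hat c}\hat{\mathcal S}(d,\hat c)f$ is the solution of \eqref{lin} with $\bar z=\hat{\mathcal S}(d,\hat c)$.
\end{itemize}
\end{theorem}
\begin{proof}
As in \cite{DHUU,PS1}, we first reduce to zero initial values. The trace map
\[
z\in\E\mapsto((\hat u,h),[\pi],\partial_th)|_{t=0}\in\U\times W_p^{1-3/p}(\R^n)\times W_p^{2-3/p}(\R^n)
\]
has kernel ${}_0\E$ and a bounded linear right inverse $\mathcal E$. Indeed, $[\pi](0)$ and the part of $\hat u_0$ that is odd in $y$ are continued by the heat semigroup. The even part is extended from $\R^{n+1}_+$ to $\R^{n+1}$, continued in the same way, restricted and reflected. The pressure is an extension of its jump. For $h(0)=h_0$ and $\partial_th(0)=h_1$ we take, as in \cite[Sec.~3]{KPW},
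\[
h(t)=(2e^{-t\Lambda}-e^{-2t\Lambda})h_0+(e^{-t\Lambda^2}-e^{-2t\Lambda^2})\Lambda^{-2}h_1,\qquad\Lambda=(1-\Delta)^{1/2}.
\]
With $z^0=\mathcal E(d,0,0)$ define
\[
z^*(d)=\mathcal E\bigl(d,-e_{n+1}\cdot\G_3(z^0)|_{t=0},-\G_4(z^0)|_{t=0}\bigr).
\]
The map $z^*:\U\to\E$ is analytic by Theorem \ref{thm:PS}. For $d\in\Uc$ we have $\G(z^*(d)+w)\in{}_0\F$ for all $w\in{}_0\E$. In the third component this holds because its trace is parallel to $N_{\nabla h_0}$ and has last entry zero. Moreover, every solution of \eqref{T} lies in $z^*(d)+{}_0\E$.

b) A bounded projection $Q:\F\to{}_0\F$ is given by
\[
Q(f,f_d,g,g_h)=\bigl(f,\ f_d-e^{t\Delta_N}f_d(0),\ g-e^{t\Delta}g(0),\ g_h-e^{t\Delta}g_h(0)\bigr),
\]
where $\Delta_N$ is the Neumann Laplacian on each half space. For the second component note that $f_d(0)\in\dot H_p^{-1}\cap W_p^{1-2/p}(\dR)$. Hence $F=e^{t\Delta_N}f_d(0)$ lies in $L_p(J;H^1_p(\dR))$, and $\|\partial_tF\|_{\dot H_p^{-1}}\le\|\nabla F\|_{L_p}$. Now consider the equation
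\[
Q\G(z^*(d)+w)=(\hat c,0,0,0),\qquad w\in{}_0\E.
\]
It is analytic in $(w,d,\hat c)$, and for $d\in\Uc$ it is equivalent to \eqref{T}. At a solution $\bar z$ its derivative with respect to $w$ is the isomorphism $D\G(\bar z)$ of Theorem \ref{thm:lin}. The analytic implicit function theorem proves b).

a) For existence we use Hamilton's device of delaying the residual \cite{Ham}. By Theorem \ref{thm:lin} and the inverse function theorem, the range of $w\mapsto\G(z^*(d)+w)-(\hat c,0,0,0)$ contains a neighborhood in ${}_0\F$ of its value $F^*$ at $w=0$. So it contains $F^*(\cdot-t_1)$ for small $t_1>0$, and this function vanishes on $(0,t_1)$.

Let $z_1,z_2$ be two solutions and suppose that $w=z_2-z_1\in{}_0\E$ vanishes for $t<\tau$, where $\tau\in[0,t_0)$ is maximal. Then $w_\varepsilon=w-w(\cdot-\varepsilon)$ equals $w$ for $t<\tau+\varepsilon$ and tends to $0$ in ${}_0\E$ as $\varepsilon\to0$. With $\mathcal B_\varepsilon=\int_0^1D\G(z_1+sw_\varepsilon)\,ds$ we have
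\[
\mathcal B_\varepsilon w_\varepsilon=\G(z_1+w_\varepsilon)-\G(z_1)=0\qquad\text{for }t<\tau+\varepsilon.
\]
For small $\varepsilon$, a Neumann series around $D\G(z_1)$ shows that $\mathcal B_\varepsilon$ has a causal inverse. Hence $w=0$ for $t<\tau+\varepsilon$, a contradiction.
\end{proof}

\subsection{The original problem}\label{sec:34}
We now let $\hat c=\Sigma_hc$ depend on the unknown interface. For $m=0,1,2,\dots$ set
\[
\U_c^m=\{c:\ \partial_y^jc\in L_p(J\times\R^{n+1})\text{ for }0\le j\le m\},\qquad\B=BUC(\bar J\times\R^n).
\]
The control space of \cite[Thm.~13]{DHUU} is continuously embedded in $\U_c^1$.

\begin{lemma}\label{lem:shift}
The map $(c,h)\mapsto\Sigma_hc$ is of class $C^m$ from $\U_c^m\times\B$ to $\F_1$ for every $m\ge0$. It is of class $C^1$ from $\U_c^0\times\B$ to $\Y$, with derivative
\[
(\delta c,k)\mapsto\Sigma_h\delta c+\partial_y(k\,\Sigma_hc).
\]
\end{lemma}
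\begin{proof}
Each $\Sigma_h$ is an isometry of $L_p$, so continuity follows by approximating $c$ with test functions. The same approximation gives
\begin{equation}\label{shift}
\Sigma_{h+k}c-\Sigma_hc=\partial_y\int_0^1k\,\Sigma_{h+sk}c\,ds.
\end{equation}
Since $\partial_y:\F_1\to\Y$ is bounded, the partial derivative with respect to $h$ exists in $\Y$, has the stated form, and is continuous in operator norm. By \eqref{shift}, the partial derivative with respect to $c$, namely $\Sigma_h\in\mathcal L(\U_c^0,\Y)$, is Lipschitz in $h$. This proves the second assertion.

For $m\ge1$ we move $\partial_y$ onto $c$ in \eqref{shift}. The same argument then shows inductively that the $j$-th derivative, $j\le m$, exists in $\F_1$ and is given by
\[
k_1\cdots k_j\,\Sigma_h\partial_y^jc+\sum_{i=1}^j\Bigl(\prod_{l\ne i}k_l\Bigr)\Sigma_h\partial_y^{j-1}\delta c_i.
\]
It is continuous because $h\mapsto\Sigma_h\in\mathcal L(\U_c^1,\F_1)$ is Lipschitz.
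\end{proof}

Let $\mathcal O$ be the set of all $(d,c)\in\Uc\times\U_c^0$ for which the original problem has a solution $z=(\hat u,\pi,h)\in\E$ on $J$. Since $\Uc$ is not a linear space, we differentiate along \emph{$C^m$-families of initial values}. By this we mean $C^m$-maps $\vartheta\mapsto d(\vartheta)$ from an open subset of a Banach space into $\U$ with values in $\Uc$. One example is $u_0\mapsto(\Sigma_{h_0}u_0,h_0)$ on the linear space of velocities that are compatible with a fixed $h_0$, as in \cite{DHUU}. Another is $h_0\mapsto(0,h_0)$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $p>n+3$ and $t_0>0$.
\begin{itemize}
\item[a)] For every $(d,c)\in\Uc\times\U_c^0$ the original problem has at most one solution in $\E$. It has a solution on $(0,t_1)$ for some $t_1\in(0,t_0]$.
\item[b)] The set $\mathcal O$ is relatively open in $\Uc\times\U_c^0$, and $(d,c)\in\mathcal O\mapsto z\in\E$ is continuous. Moreover, $(0,0)\in\mathcal O$, and for every $d\in\Uc$ there is a control $c$ with $(d,c)\in\mathcal O$.
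\item[c)] For every $C^1$-family of initial values and every $\tilde p\in[p,\infty)$, the maps
\[
(\vartheta,c)\mapsto(\hat u,h)\in\W,\qquad(\vartheta,c)\mapsto u\in C(\bar J;L_{\tilde p}(\R^{n+1}))
\]
are continuously Fr\'echet differentiable on $\{(\vartheta,c):(d(\vartheta),c)\in\mathcal O\}$, where $c$ is measured in $\U_c^0=L_p(J\times\R^{n+1})$. The derivative with respect to $c$ in the direction $\delta c$ is given by the unique solution in $\W$ of
\begin{equation}\label{sens}
(\delta\hat u,\delta h)=\T(z)\bigl(\Sigma_h\delta c+\partial_y(\delta h\,\Sigma_hc)\bigr),
\end{equation}
and by $\delta u=\Sigma_{-h}(\delta\hat u-\delta h\,\partial_y\hat u)$.
\item[d)] For $m\ge1$ and every $C^m$-family of initial values, $(\vartheta,c)\mapsto z\in\E$ is of class $C^m$ on $\{(\vartheta,c):c\in\U_c^m,\ (d(\vartheta),c)\in\mathcal O\}$, where $c$ is measured in $\U_c^m$.
\end{itemize}
\end{theorem}
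\begin{proof}
\emph{Step 1: a fixed point equation for the interface.} Let $(\bar d,\bar c)\in\mathcal O$ have the solution $\bar z$, and let $\hat{\mathcal S}$ be the map of Theorem \ref{thm:trans} near $(\bar d,\Sigma_{\bar h}\bar c)$. Denote the pair of its velocity and height components by $\mathcal R$. For $d\in\Uc$ near $\bar d$ and $\hat c_1,\hat c_2$ in a small $L_p$-ball around $\Sigma_{\bar h}\bar c$ we have
\begin{equation}\label{mean}
\mathcal R(d,\hat c_2)-\mathcal R(d,\hat c_1)=\int_0^1\T\bigl(\hat{\mathcal S}(d,\hat c_1+s(\hat c_2-\hat c_1))\bigr)\,ds\,(\hat c_2-\hat c_1).
\end{equation}
By Theorem \ref{thm:weak}, the integral is a continuous function of $(d,\hat c_1,\hat c_2)\in\Uc\times\F_1\times\F_1$ with values in $\mathcal L(\Y,\W)$.

The shift is continuous into $\F_1$. Hence
\[
\Phi(d,c,h)=(\Phi_u,\Phi_h)(d,c,h):=\mathcal R(d,\Sigma_hc)\in\W
\]
is defined and continuous near $(\bar d,\bar c,\bar h)$ in $\Uc\times\U_c^0\times\B$. The shift is also $C^1$ into $\Y$. So \eqref{mean} shows that $\Phi$ is Fr\'echet differentiable in $(c,h)$, with derivative
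\begin{equation}\label{DPhi}
(\delta c,k)\mapsto\T\bigl(\hat{\mathcal S}(d,\Sigma_hc)\bigr)\bigl(\Sigma_h\delta c+\partial_y(k\,\Sigma_hc)\bigr).
\end{equation}
This operator is continuous in $(d,c,h)$. If
\begin{equation}\label{fix}
h=\Phi_h(d,c,h),
\end{equation}
then $z=\hat{\mathcal S}(d,\Sigma_hc)$ solves the original problem.

Let $K=D_h\Phi_h(d,c,h)\in\mathcal L(\B)$. By \eqref{DPhi}, \eqref{embW} and causality,
\[
\|(Kk)(t)\|_\infty^p\le C\int_0^t\|c(s)\|_{L_p}^p\|k(s)\|_\infty^p\,ds.
\]
Iteration gives $\|K^j\|^p\le(C\|c\|_{\U_c^0}^p)^j/j!$. Thus $I-K$ is invertible, whatever the size of $c$. We apply the implicit function theorem to \eqref{fix}, in the version with a parameter in a metric space. It gives a continuous solution $h=h(d,c)\in\B$ for $(d,c)$ near $(\bar d,\bar c)$, with $h(\bar d,\bar c)=\bar h$. So $\mathcal O$ is relatively open, and the solution $z=\hat{\mathcal S}(d,\Sigma_hc)$ is continuous with values in $\E$.

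\emph{Step 2: proof of a).} Let $z_1,z_2$ be solutions for the same data, with heights $h_1,h_2$, and let $\hat c_i=\Sigma_{h_i}c$. Let $\tau$ be maximal with $h_1=h_2$ on $[0,\tau]$, and suppose that $\tau<t_0$. Set $I_\varepsilon=(\tau,\tau+\varepsilon)$ and $\hat c_\varepsilon=\hat c_1+1_{I_\varepsilon}(\hat c_2-\hat c_1)$. Then $\hat c_\varepsilon\to\hat c_1$ in $\F_1$. For small $\varepsilon$ the transformed problem with force $\hat c_\varepsilon$ therefore has a solution on $J$. It equals $z_2$ on $(0,\tau+\varepsilon)$ by Theorem \ref{thm:trans}\,a). Now \eqref{mean} with $\bar z=z_1$ and \eqref{shift} give
\[
\sup_{I_\varepsilon}\|h_2-h_1\|_\infty\le C\|\hat c_\varepsilon-\hat c_1\|_\Y\le C\|c\|_{L_p(I_\varepsilon\times\R^{n+1})}\sup_{I_\varepsilon}\|h_2-h_1\|_\infty.
\]
For small $\varepsilon$ this contradicts the maximality of $\tau$. Hence $h_1=h_2$ on $J$, and $z_1=z_2$ by Theorem \ref{thm:trans}\,a).

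For $c=0$ a solution exists on some interval $(0,t_2)$ by Theorem \ref{thm:trans}\,a). By Step 1 on this interval, there is also a solution for the control $1_{(0,t_1)}c$ if $t_1$ is small. Its restriction to $(0,t_1)$ is the desired local solution.

\emph{Step 3: proof of b).} The rest state shows $(0,0)\in\mathcal O$, so only the last assertion remains. Let $(\hat u,\pi,h)$ be a solution on $(0,t_1)$ with initial value $d$, and let $s(t)=t_1(1-e^{-t/t_1})$. The pair $(s'(t)\hat u(s(t)),h(s(t)))$ belongs to $\E_u\times\E_h$ on $J$ and has initial value $d$. It satisfies $\G_2=0$, $\G_4=0$ and the tangential part of $\G_3=0$. The normal part determines a jump $[\pi]\in\F_3$, which we extend to a pressure in $\E_\pi$. The resulting state $\tilde z$, with height $\tilde h$, solves the original problem for $c=\Sigma_{-\tilde h}\G_1(\tilde z)\in\U_c^0$.

\emph{Step 4: proof of c).} Since $\hat{\mathcal S}$ is analytic, $\Phi(d(\vartheta),c,h)$ also has a continuous partial derivative with respect to $\vartheta$. So it is $C^1$ in $(\vartheta,c,h)$. By the implicit function theorem, $h\in\B$ is a $C^1$ function of $(\vartheta,c)$, and then so is $(\hat u,h)=\Phi(d(\vartheta),c,h)\in\W$. Equation \eqref{sens} follows from \eqref{DPhi}. It is uniquely solvable because $I-K$ is invertible.

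For the physical velocities $u_i=\Sigma_{-h_i}\hat u_i$ of two solutions, \eqref{shift} gives
\[
u_2-u_1=\Sigma_{-h_1}(\hat u_2-\hat u_1)-(h_2-h_1)\int_0^1\Sigma_{-h_1-s(h_2-h_1)}\partial_y\hat u_2\,ds.
\]
With values in $C(\bar J;L_{\tilde p})$, $\hat u$ is a $C^1$ function of the data by \eqref{embW}, and $\partial_y\hat u$ is a continuous one by b) and \eqref{emb}. The shift is jointly continuous on $C(\bar J;L_{\tilde p})\times\B$. Hence $u$ is Fr\'echet differentiable with $\delta u=\Sigma_{-h}(\delta\hat u-\delta h\,\partial_y\hat u)$.

This derivative is continuous because $h\mapsto\Sigma_h$ is continuous in the norm of $\mathcal L(\W_u,C(\bar J;L_{\tilde p}))$. Indeed, the one-dimensional translation estimate, applied for each $x$, yields for fixed $t$
\[
\|\Sigma_{h+k}g-\Sigma_hg\|_{L_p(\R^{n+1})}\le C\|k\|_\infty^{1-2/p}\|g\|_{W_p^{1-2/p}(\R^{n+1})},
\]
and we interpolate with the $L_\infty$-bound from \eqref{embW}.

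\emph{Step 5: proof of d).} By Lemma \ref{lem:shift}, $(\vartheta,c,h)\mapsto\hat{\mathcal S}(d(\vartheta),\Sigma_hc)\in\E$ is of class $C^m$ for $c\in\U_c^m$. The implicit function theorem for \eqref{fix} shows that $h$, and hence $z$, is of class $C^m$.
\end{proof}

\begin{remark}
The existence and differentiability statement for $z$ in \cite[Thm.~13]{DHUU} is the case $m=1$ of d), with $h_0$ fixed and the data restricted to a neighborhood of $(0,0)\in\mathcal O$. The control space in a)--c) cannot be enlarged, since $\Sigma_hc=\G_1(z)\in L_p$ for every solution $z\in\E$.
\end{remark}

Part d) is false for $m=0$ if continuity is replaced by differentiability, even for small data.

\begin{proposition}\label{prop:sharp}
Let $d=0$ and denote the solution by $z(c)$. There are $\delta c\in\U_c^0$ and arbitrarily small $c\in\U_c^0$ such that
\[
|s|^{-1}\|z(c+s\,\delta c)-z(c)\|_\E\to\infty\qquad\text{as }s\to0.
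\]
\end{proposition}
\begin{proof}
We first find a direction that moves the interface. Let $0\ne\beta\in C_c^\infty(\R^n)$, let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$, and set
\begin{gather*}
\Psi=t^2\chi(y)\bigl(\beta(x)+\tfrac12y^2\Delta\beta(x)\bigr),\qquad\varphi=(\nabla_x\partial_y\Psi,-\Delta_x\Psi),\\
k=-\tfrac13t^3\Delta\beta,\qquad\psi=\sigma1_{\{y>0\}}\chi(y)\Delta k.
\end{gather*}
Then $\Div\varphi=0$, and on $y=0$ we have $(D^0\varphi)e_{n+1}=0$, $[\psi]=\sigma\Delta k$ and $\partial_tk=\varphi\cdot e_{n+1}$. Hence $D\G(0)(\varphi,\psi,k)=(\delta c,0,0,0)$ for some $\delta c\in\U_c^0$. By \eqref{sens}, the derivative of $h$ at $c=0$ in this direction is $k\ne0$. By continuity, $\delta h\ne0$ for all small $c$.

Take $c=\varepsilon e^{-|x|^2-y^2}W(y)e_1$ with small $\varepsilon>0$, where $W$ is bounded, continuous and nowhere differentiable. Suppose that the difference quotients of $z$ are bounded in $\E$ along a sequence $s\to0$. Since $\G_1$ is locally Lipschitz, those of $\Sigma_hc=\G_1(z)$ are then bounded in $L_p$. By Theorem \ref{thm:main}\,c) and Lemma \ref{lem:shift} they converge in $\Y$ to $\Sigma_h\delta c+\partial_y(\delta h\,\Sigma_hc)$. Thus $\partial_y(\delta h\,\Sigma_hc)\in L_p$. So $c(t,x,\cdot)$ is locally absolutely continuous for almost all $(t,x)$ in the nonempty open set $\{\delta h\ne0\}$. This contradicts the choice of $W$.
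\end{proof}

\section{Application to optimal control with pointwise bounds}\label{sec:4}
Fix any $d\in\Uc$. By Theorem \ref{thm:main}, $\mathcal O_d=\{c:(d,c)\in\mathcal O\}$ is a nonempty open subset of $L_p(J\times\R^{n+1})$. For some $\tilde p\in[p,\infty)$ let
\[
\mathcal J:C(\bar J;L_{\tilde p}(\R^{n+1}))\times\W_h\to\R
\]
be continuously differentiable, and let $j(c)=\mathcal J(u,h)$ be the reduced objective. This covers least squares tracking of the velocity on bounded sets, which may meet the interface, and of the position and slope of the interface on bounded sets.

Let $\omega\subset J\times\R^{n+1}$ be bounded and measurable, let $c_a\le c_b$ be vectors in $\R^{n+1}$, and set
\[
U_{ad}=\{c\in\U_c^0:\ c_a\le c\le c_b\text{ a.e.\ in }\omega,\ c=0\text{ a.e.\ outside }\omega\}.
\]
In general these controls have no spatial derivative in $L_p$.

\begin{corollary}
The functional $j$ is continuously differentiable on $\mathcal O_d$. For each $c\in\mathcal O_d$ there is a unique $\lambda\in L_{p'}(J;H^1_{p'}(\R^{n+1}))$ with
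\[
j'(c)\,\delta c=\int_{J\times\R^{n+1}}\lambda\cdot\delta c\qquad\forall\,\delta c\in\U_c^0.
\]
Let $\alpha\ge0$. If $c$ is a local minimizer, with respect to the $L_p$-norm, of $j(c)+\frac\alpha2\|c\|_{L_2(\omega)}^2$ on $U_{ad}\cap\mathcal O_d$, then
\[
\int_\omega(\lambda+\alpha c)\cdot(\tilde c-c)\ge0\qquad\forall\,\tilde c\in U_{ad}.
\]
For $\alpha>0$ this means $c=\min(c_b,\max(c_a,-\lambda/\alpha))$ componentwise a.e.\ in $\omega$.
\end{corollary}
\begin{proof}
Differentiability follows from Theorem \ref{thm:main}\,c). The shift $\Sigma_h$ is bounded on $\Y$, because its adjoint $\Sigma_{-h}$ is bounded on $\Y^*=L_{p'}(J;H^1_{p'})$. So \eqref{sens}, Theorem \ref{thm:weak} and the invertibility of $I-K$ give $|j'(c)\delta c|\le C\|\delta c\|_\Y$. This yields $\lambda\in\Y^*$. Since $\mathcal O_d$ is open and $U_{ad}$ is convex, $c+s(\tilde c-c)$ is feasible for small $s>0$. Differentiating at $s=0$ gives the variational inequality, and the projection formula is its pointwise form.
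\end{proof}

\end{document}
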